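\documentclass[aps,a4paper,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\parskip=\medskipamount
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\head}[1]{\noindent{\bf #1.}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A girth law for the Farey peaks of polydisperse branched polymers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an ensemble of long linear chains with exponentially distributed lengths, the spectral peak at $2\cos(\pi a/k)$ has height $1/k$, for coprime $a$ and $k$. We determine how far this law extends. Take a finite graph without vertices of degree 0 or 2, and replace its edges by independent chains of this kind. We prove that, in the limit of long chains, the peak has height of order exactly $k^{-g}$, where $g$ is the girth of the graph with all its leaves glued together. Every integer $g\ge1$ occurs. For branched trees the height is $\chi/k^2+O(k^{-3})$ with an explicit integer $\chi$. The error estimates are extensive, and they give the first two terms in $1/k$ for subdivided Erd\H{o}s--R\'enyi graphs of any fixed mean degree. For a branched tree, the limiting peaks, broadened and with their mean subtracted, reproduce a multiple of $\ln|\eta|$ up to an additive constant at almost every point as the width tends to zero. Here $\eta$ is the Dedekind function. For linear chains this term is absent.
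\end{abstract}

\maketitle

\section{Introduction}

\subsection{Farey peaks of linear chains}

A chain of $n$ vertices has the adjacency eigenvalues $2\cos\frac{\pi j}{n+1}$, $1\le j\le n$. For a reduced fraction $a/k$, the number $2\cos(\pi a/k)$ is therefore an eigenvalue exactly when $k$ divides $n+1$. If the lengths carry weights proportional to $q^n$, the probability of this event tends to $1/k$ as $q\to1$. The spectrum becomes a hierarchy of peaks indexed by the Farey fractions, with heights given by the Thomae (``popcorn'') function.

Avetisov, Krapivsky and Nechaev \cite{AKN} arrived at this ensemble from sparse random graphs, in which most clusters at the percolation threshold are chains. They related the peak heights to $\sqrt{-\ln|\eta|}$, where $\eta$ is the Dedekind function near the real axis. They also suggested that such number-theoretic hierarchies are a general feature of rare-event statistics. Nechaev and Polovnikov \cite{NP} explained the appearance of $\eta$ through the Kronecker limit formula.

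Less is known once branching is allowed. Kovaleva, Maximov, Nechaev and Valba \cite{KMNV} treated full binary trees and stars whose arms have one common random length. These graphs can be diagonalized by symmetry. Peaks of random trees were studied in \cite{Gol}, and every totally real algebraic integer is an eigenvalue of some tree \cite{Salez}. Limits of extreme eigenvalues under subdivision were found in \cite{KMPZ}, and the cyclotomic eigenvalues of the trees $E_n$ in \cite{GHM}. To our knowledge, the peak heights have not been determined for branched molecules with independent strands, even for a star with three arms.

\subsection{Branching and the heights of peaks}

Here we find the order of the peak heights for every topology. The hierarchy always survives, but its exponent is a topological invariant $g$, equal to 1 only if the molecule has a linear component or a loop.

The lower bound $k^{-g}$ comes from standing waves on a shortest cycle, or on a shortest path between two leaves. The main task is to prove that nothing does better. Having a prescribed eigenvalue is a single equation on the strand lengths, so counting equations gives only $O(1/k)$. Moreover, other families of solutions do exist. For the three-arm star they double the leading term.

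We use several known ideas. Describing a spectrum by a torus of edge phases is standard for quantum graphs \cite{BG}. Colin de Verdi\`ere \cite{CdV} studied the Gauss map of the resulting hypersurface, whose normal is the vector of edge intensities. He also identified cycles and leaf-to-leaf paths as the minimal supports of eigenfunctions (see also \cite{SK}). The invariant $g$ appears in \cite{CT}, as the codimension of the set of phases that admit an eigenfunction vanishing at all vertices. The passage from arithmetic points to subtori goes back to Laurent \cite{Lau}. We use the uniform bound of \cite{ESS}, and results of this type were applied to quantum graphs by Kurasov and Sarnak \cite{KS}. Our new ingredient is a local lower bound on the codimension of a subtorus that carries an eigenvector. Its dimension count is in the spirit of Zak's theorem on tangencies \cite{Zak}.

Section II defines the model and states the results. Section III bounds the probability of a local piece of an eigenvector. Section IV deduces the peak heights, and Section V treats the $\eta$-function. The scope of the results is summarized in the Discussion.

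\section{The model}

A \emph{skeleton} $\Gamma$ is a finite multigraph with a nonempty edge set $E$ and no vertices of degree 0 or 2. It need not be connected. Vertices of degree 1 are \emph{leaves}, and the others are \emph{branch vertices}. We write $d_u$ for the degree of $u$ and put $S_j=\sum_u d_u^{\,j}$.

Insert $n_e$ new vertices into each edge $e$, independently, with
\be
\mathbb P(n_e=j)=(1-q)q^j,\qquad j=0,1,\dots,\qquad 0<q<1.
\label{geom}
\ee
Let $A$ be the adjacency matrix of the resulting graph, where a loop contributes 2 to the diagonal. For $0<x<1$ define the mean multiplicity and the limiting peak height by
\be
\rho_\Gamma(x,q)=\big\langle\dim\ker(A-2\cos\pi x)\big\rangle,\qquad
h_\Gamma(x)=\lim_{q\to1}\rho_\Gamma(x,q).
\ee
A rational $x$ is always written as a reduced fraction $a/k$. We set $k^*=2k$ for odd $a$ and $k^*=k$ for even $a$. For irrational $x$ we set $1/k=0$.

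A \emph{circuit} is a cycle of $\Gamma$ or a path between two leaves. Its length is its number of skeleton edges. Let $g$ be the least length of a circuit, and $N_g$ the number of circuits of that length. Thus $g$ is the girth of $\Gamma$ after all leaves are glued into one vertex. Constants $C$ depend only on their subscripts.

\head{Theorem 1} {\it For every skeleton, every $0<x<1$ and every $0<q<1$,
\be
\rho_\Gamma(x,q)\le C_g\,S_{2g}\,\big(1-q+1/k\big)^g .
\label{upper}
\ee
The limit $h_\Gamma$ exists, vanishes at irrational points, and satisfies
\be
\frac{1}{2k^g}\le h_\Gamma(a/k)\le\frac{C_g\,S_{2g}}{k^g}.
\label{law}
\ee
If $\Gamma$ has no leaves and $g\ge5$, then}
\be
h_\Gamma(a/k)=\frac{N_g}{k^*\,k^{g-1}}+O_g\!\left(\frac{S_{2g+2}}{k^{g+1}}\right).
\label{exact}
\ee

A chain has $g=1$. A tree with a branch vertex has two leaves with a common neighbor, so it has $g=2$. Cubic graphs of every girth $g\ge3$ exist \cite{Sachs}, so all positive integer exponents occur. For example, the Petersen graph has peaks $12/(k^*k^4)+O(k^{-6})$.

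The first two orders can be found explicitly. Let $N_{\rm lin}$ count the components of $\Gamma$ that are single edges, and $N_{\rm star}$ those that are three-arm stars. Let $N_{\rm fork}$ count the \emph{forks}, that is, the pairs of leaves with a common neighbor. Let $N_{\rm mult}$ count the edges that are loops or have a parallel edge.

\head{Theorem 2} {\it For every skeleton, with an absolute implied constant,
\be
h_\Gamma(a/k)=\frac{N_{\rm lin}}{k}+\frac{\chi}{k^2}+O\!\left(\frac{S_6}{k^3}+N_{\rm mult}\right),
\qquad \chi=N_{\rm fork}+3N_{\rm star}.
\label{two}
\ee
In particular, a tree with a branch vertex has $h_\Gamma(a/k)=\chi/k^2+O(S_6k^{-3})$ with $\chi\ge1$.}

The error in \eqref{two} is a sum of local quantities. The formula therefore passes to the thermodynamic limit, even in the presence of a giant component.

\head{Corollary} {\it Fix $c>0$ and a fraction $a/k$ with $k\ge3$. Subdivide each edge of the Erd\H{o}s--R\'enyi graph $G(N,c/N)$ according to \eqref{geom}, and let $m$ be the multiplicity of $2\cos(\pi a/k)$. Put $s=ce^{-c}/(1-ce^{-c})$. As $N\to\infty$ and $q\to1$, at any relative speed, every limit point of $\langle m\rangle/N$ equals}
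\be
\frac{se^{-c}}{2k}+\frac{s^2\,(1-e^{-c}+se^{-c})}{2k^2}+O_c(k^{-3}).
\label{ER}
\ee

At the percolation point $c=1$, the coefficients of $1/k$ and $1/k^2$ are $0.1070\ldots$ and $0.1433\ldots$.

\section{Probability of a local piece of an eigenvector}

\subsection{General formalism: Phases and amplitudes}

Put $\theta=\pi x$. Attach to each leaf a fictitious site at which eigenvectors are set to zero. From now on ``leaf'' refers to this site. The edge $e$ becomes a path with sites $0,\dots,L_e$, where $L_e$ is $n_e+1$ plus the number of leaves of $e$. Define its \emph{phase}
$$
z_e=e^{iL_e\theta}\in G,\qquad G=\{e^{ij\theta}:j\in\mathbb Z\}.
$$

Let $\psi$ be a real eigenvector with eigenvalue $2\cos\theta$, and let $\alpha$ be a half-edge at a skeleton vertex $u$. At distance $j$ from $u$ along $\alpha$, the eigenvector equals $\psi_u\cos j\theta+\xi_\alpha\sin j\theta$ for a unique real $\xi_\alpha$. Put $\zeta_\alpha=\psi_u+i\xi_\alpha$. The \emph{vertex conditions} say that the $\zeta_\alpha$ at $u$ have a common real part $\psi_u$, that $\psi_u=0$ at a leaf, and that at a branch vertex
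\be
\kappa_u\psi_u+\sum_{\alpha\text{ at }u}\xi_\alpha=0,\qquad \kappa_u=(d_u-2)\cot\theta .
\label{vertex}
\ee
The last relation is the eigenvalue equation at $u$. The descriptions from the two halves $\alpha,\alpha'$ of $e$ agree exactly when the \emph{edge condition}
\be
\zeta_{\alpha'}=z_e\,\overline{\zeta_\alpha}
\label{edge}
\ee
holds. The eigenspace is thus isomorphic to the real vector space $K(z)$ of solutions of the vertex and edge conditions. This space is defined for all $z\in\mathbb T^E$, where $\mathbb T$ is the unit circle. We call $I_e=|\zeta_\alpha|^2=|\zeta_{\alpha'}|^2$ the \emph{intensity} on $e$.

In the rest of this Section the phases are arbitrary independent random elements of $G$, and
$$
\delta=\max_{e\in E}\ \max_{w\in G}\ \mathbb P(z_e=w).
$$

\subsection{From arithmetic solutions to continuous families}

We use the following theorem of Evertse, Schlickewei and Schmidt \cite[Theorem 1.1]{ESS}. Let $a_1,\dots,a_p$ be nonzero complex numbers, and let $\mathcal G$ be a subgroup of $(\mathbb C^*)^p$ of finite rank $\ell$. Then the equation $a_1y_1+\dots+a_py_p=1$ has at most $\exp\big((6p)^{3p}(\ell+1)\big)$ solutions $y\in\mathcal G$ for which no nonempty subsum on the left vanishes. It is essential for us that this bound does not depend on the coefficients.

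Let $B$ be a set of $b$ edges. A \emph{flat} is a nonempty set of the form
$$
T=\Big\{z\in\mathbb T^B:\ \prod_{e\in B}z_e^{m_e}=\gamma_m\ \text{ for all }m\in M\Big\},\qquad M\subset\{-8,\dots,8\}^B,
$$
with constants $\gamma_m$. Its \emph{codimension} $r$ is the rank of $M$. Near any of its points $z^0$, the flat consists of the points $z^0e^{i\phi}=(z_e^0e^{i\phi_e})_e$ with $\phi\in W=M^\perp\subset\mathbb R^B$.

\head{Lemma 1} {\it Let $Q$ be a complex Laurent polynomial in $(z_e)_{e\in B}$ with all exponents in $[-4,4]$. Its zeros in $G^B$ are covered by at most $C_b$ flats on which $Q$ vanishes identically. The random vector $(z_e)_{e\in B}$ lies in a given flat of codimension $r$ with probability at most $C_b\delta^r$.}

\pf If $Q=0$, take the whole torus. Otherwise, at a zero in $G^B$, split the terms of $Q$ into minimal vanishing subsums. There are at most $C_b$ possible splittings. Dividing each subsum by minus one of its terms gives an equation to which the quoted theorem applies, with $\mathcal G=G^p$ and $\ell\le p<9^b$. So the ratios of monomials within the subsums have at most $C_b$ possible values. Prescribing these ratios defines a flat on which every subsum vanishes.

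For the second claim, choose $r$ independent vectors of $M$ and $r$ coordinates on which they have a nonzero determinant $D$. Once the other coordinates are fixed, these $r$ coordinates have at most $|D|\le r!\,8^r$ admissible values. Each value has probability at most $\delta^r$. \done

Now freeze the phases outside $B$, and choose a set $V_0$ of branch vertices. Consider all $\zeta$ that satisfy the vertex conditions, the edge conditions outside $B$, and $\psi_u=0$ for $u\in V_0$. Let $\Lambda$ be the real vector space of their restrictions to the half-edges of $B$. For $z\in\mathbb T^B$, let $\Lambda(z)\subset\Lambda$ be the subspace on which the edge conditions in $B$ also hold. The rest of the graph, however large, enters only through $\Lambda$.

Any two elements of $\Lambda$ satisfy the Green identity
\be
\sum_{\alpha\text{ in }B}\im\big(\overline{\zeta_\alpha}\,\tilde\zeta_\alpha\big)=0 .
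\label{green}
\ee
Indeed, the sum over all half-edges at a vertex $u$ is $\psi_u\sum\tilde\xi_\alpha-\tilde\psi_u\sum\xi_\alpha$, which vanishes by the vertex conditions. The two halves of each edge outside $B$ cancel by \eqref{edge}.

\head{Lemma 2} {\it Given $\Lambda$, there are at most $C_b$ flats with the following property. For every $z^0\in G^B$ and every nonzero $\zeta^0\in\Lambda(z^0)$, one of these flats contains $z^0$ and carries a smooth family $\zeta(\phi)\in\Lambda(z^0e^{i\phi})$, defined for small $\phi\in W$, with $\zeta(0)=\zeta^0$.}

\pf In a basis of $\Lambda$, the edge conditions in $B$ form a real matrix with $2b$ rows and kernel $\Lambda(z)$. Each $z_e$ enters only two rows, and these are affine in its real and imaginary parts. For $0\le j\le2b$, let $Q_j$ be the sum of the squares of the minors of order $j+1$, with $Q_j=0$ if there are none. On the torus, $Q_j$ is a Laurent polynomial with exponents in $[-4,4]$, and it vanishes exactly where the rank is at most $j$. Take the flats given by Lemma 1 for all the $Q_j$.

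If the rank at $z^0$ is $j$, choose a flat for $Q_j$ through $z^0$. The rank is at most $j$ on this flat and at least $j$ near $z^0$, so it is locally constant on the flat. The orthogonal projection of $\zeta^0$ onto the kernel is the required family. \done

\subsection{Lower bounds on the codimension}

\head{Lemma 3} {\it Let a flat of codimension $r$ carry a family as in Lemma 2.

(i) Suppose that $\theta\ne\pi/2$ and that $B$ contains all edges meeting a set $U$ of branch vertices. Let $Y\subset B$ be a nonempty set of edges whose endpoints are leaves or lie in $U\cup V_0$. If $\zeta^0$ is nonzero on every edge of $Y$, then $2r\ge|Y|+1$.

(ii) Suppose that all edges of $B$ meet one branch vertex $u$, and that $\psi^0_u\neq0$. Then $4r\ge b$.}

\pf Apply \eqref{green} to $\zeta(\phi)$ and its derivative $\dot\zeta$ in a direction $v\in W$. Differentiating \eqref{edge} gives
$$
\im\big(\overline{\zeta_\alpha}\dot\zeta_\alpha\big)+\im\big(\overline{\zeta_{\alpha'}}\dot\zeta_{\alpha'}\big)=v_eI_e .
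$$
Hence $\sum_ev_eI_e=0$. In other words, the intensity vector $I(\phi)=(I_e)_{e\in B}$ stays in the $r$-dimensional space $W^\perp$, while $\phi$ ranges over an open set of dimension $b-r$.

(i) Shrink the domain so that $I_e>0$ on $Y$, and rescale the family so that $\sum_eI_e=1$. The map $\phi\mapsto I(\phi)$ now has rank at most $r-1$. By the constant rank theorem, applied where the rank is maximal, $I$ is constant on a connected submanifold $F$ with
\be
\dim F\ge(b-r)-(r-1).
\label{fibre}
\ee

We claim that the phases of $Y$ are constant on $F$. Let $u\in U$ have degree $d$. By \eqref{vertex},
$$
\prod_{\sigma\in\{\pm1\}^d}\Big(\kappa_u\psi_u+\sum_{\alpha\text{ at }u}\sigma_\alpha\xi_\alpha\Big)=0 .
$$
The product is even in each $\xi_\alpha$. Substituting $\xi_\alpha^2=I_e-\psi_u^2$, where $e$ is the edge of $\alpha$, turns it into a polynomial in $\psi_u$ whose coefficients are constant on $F$. The coefficient of $\psi_u^{2^d}$ is $\prod_\sigma(\kappa_u+i\sum_\alpha\sigma_\alpha)$. This is nonzero because $\kappa_u$ is real and nonzero. So $\psi_u$ takes finitely many values on $F$ and is therefore constant.

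At the other endpoints of $Y$ we have $\psi=0$. Thus on both halves of an edge $e\in Y$ the real part and the modulus of $\zeta$ are constant on $F$. By continuity $\zeta$ itself is constant there, and so is $z_e=\zeta_{\alpha'}/\overline{\zeta_\alpha}$. This proves the claim. It gives $\dim F\le b-|Y|$, and (i) follows from \eqref{fibre}.

(ii) Shrink the domain and rescale so that $\psi_u=1$. As before, $I$ is constant on a connected submanifold $F$, now of dimension $f\ge b-2r$. For each $e\in B$ choose a half $\alpha$ at $u$. Then $I_e\ge1$, and $\zeta_\alpha=1\pm i\sqrt{I_e-1}$ is constant on $F$. For two points $\phi,\phi'\in F$, Eq.~\eqref{green} becomes
$$
\sum_{e\in B}I_e\sin(\phi'_e-\phi_e)=0 .
$$
Take $\phi=\phi(s)$ and $\phi'=\phi(t)$ on a curve in $F$, apply $\partial_s\partial_t^2$, and set $t=s$. We obtain $\sum_eI_ev_e^3=0$ for all $v$ in a tangent space $V$ of $F$. By polarization, $\sum_eI_ev_e^2v'_e=0$ for all $v,v'\in V$.

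Choose a basis $v^1,\dots,v^f$ of $V$ that restricts to the identity matrix on some $f$ coordinates. The $f$ vectors $\big(I_e(v^j_e)^2\big)_{e\in B}$ are then independent and orthogonal to $V$. Hence $2f\le b$, which gives $4r\ge b$. \done

\subsection{The cost of a pattern}

A \emph{pattern} is a nonempty connected set $H$ of skeleton edges, together with a set $U$ of branch vertices among its endpoints. It \emph{occurs} if some $\zeta\in K(z)$ is nonzero on every edge of $H$, and $U$ is exactly the set of endpoints of $H$ at which $\psi\ne0$. Let $Y$ be the set of edges of $H$ that meet $U$, and put $Z=H\setminus Y$. Define
\be
\cost(H,U)=\begin{cases}|H|, & U=\emptyset,\\ |Z|+\lfloor |Y|/2\rfloor+1, & U\neq\emptyset.\end{cases}
\ee
In both cases,
\be
\lfloor|H|/2\rfloor+1\le\cost(H,U)\le|H| .
\label{costbounds}
\ee

\head{Lemma 4} {\it A pattern occurs with probability at most $C_{|H|}\,\delta^{\,\cost(H,U)}$.}

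\pf If $\theta=\pi/2$, then $\delta\ge1/4$ and there is nothing to prove. Assume $\theta\neq\pi/2$. On an edge of $Z$ both amplitudes are imaginary and nonzero, so \eqref{edge} forces $z_e=\pm1$. This happens on all of $Z$ with probability at most $(2\delta)^{|Z|}$, which settles the case $U=\emptyset$.

Suppose that some $u\in U$ meets at least $4|H|$ edges of $\Gamma$. Let $B$ consist of $4|H|$ of them, take $V_0=\emptyset$, and condition on the other phases. By Lemmas 2 and 3(ii), the pattern can occur only if the phases in $B$ lie in one of at most $C_{|H|}$ flats of codimension at least $|H|$. Lemma 1 and \eqref{costbounds} give the claim.

Otherwise, let $B$ be the set of all edges of $\Gamma$ that meet $U$. Then $|B|\le8|H|^2$, and $B$ is disjoint from $Z$. Let $V_0$ be the set of branch endpoints of $H$ outside $U$. Condition on the phases outside $B$, which include those of $Z$. By Lemmas 1, 2 and 3(i), the conditional probability of the pattern is at most $C_{|H|}\delta^{\lfloor|Y|/2\rfloor+1}$. It is zero unless $z_e=\pm1$ on $Z$. Averaging completes the proof. \done

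For an integer $t\ge1$, let $\mathcal N_t$ be the number of occurring patterns with $|H|\le2t$ and cost at least $t$. A connected set of $j$ edges can be grown edge by edge from its endpoint of largest degree in $\Gamma$. So there are at most $j!\,S_j$ such sets, and each admits at most $2^{j+1}$ choices of $U$. Lemma 4 now gives
\be
\langle\mathcal N_t\rangle\le C_t\,S_{2t}\,\delta^t .
\label{count}
\ee

\section{Heights of the peaks}

\subsection{The limit of long chains}

For irrational $x$, the law \eqref{geom} gives $\delta\le1-q$. For $x=a/k$, the group $G$ has order $k^*$. The residue $j$ of $n_e$ modulo $k^*$ has probability $q^j/(1+q+\dots+q^{k^*-1})$, which lies between $q^{k^*}/k^*$ and $1-q+1/k^*$. In all cases, therefore,
\be
\delta\le1-q+1/k .
\label{delta}
\ee

For rational $x$, the lower bound on the residues shows that each phase can be coupled to a uniform element of $G$ with failure probability at most $1-q^{k^*}\le2k(1-q)$. Changing one phase replaces two real equations, so it changes $\dim K$ by at most 2. Hence $h_\Gamma(a/k)$ exists and equals the mean of $\dim K(z)$ over uniform $z\in G^E$. Moreover,
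\be
|\rho_\Gamma(a/k,q)-h_\Gamma(a/k)|\le4k(1-q)|E| .
\label{couple}
\ee
This bound remains true if independent nonnegative integers are added to the $n_e$.

Call a circuit \emph{resonant} if it supports a nonzero element of $K(z)$. Each branch vertex of a circuit also meets an edge outside it, so such an element has $\psi=0$ at all vertices. By \eqref{vertex} and \eqref{edge}, every phase on the circuit must be $\pm1$, and the amplitude $\xi$ is multiplied by $z_e$ on passing from $e$ to the next edge. Thus a leaf-to-leaf path is resonant exactly when all its phases are $\pm1$. For a cycle, their product must in addition be 1. In either case the solution is unique up to a factor. For uniform phases and a circuit of length $j$,
\be
\mathbb P(\text{resonant})=\begin{cases}k^{-j}&\text{for a path},\\ (k^*)^{-1}k^{1-j}&\text{for a cycle}.\end{cases}
\label{res}
\ee

\subsection{The girth law}

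The \emph{support} of $K(z)$ is the set of edges on which some element of $K(z)$ is nonzero. We call its connected components \emph{clusters}. Restricting a solution to a cluster gives a solution, so $K(z)$ is a direct sum over the clusters.

For a connected subset $H$ of the support, let $U$ be the set of its endpoints at which some element of $K(z)$ has $\psi\ne0$. A generic element of $K(z)$ shows that the pattern $(H,U)$ occurs. In particular, each cluster has a cost. A cluster $H$ has two further properties:
\begin{itemize}
\item[(a)] It contains every edge meeting $U$, since $I_e\ge\psi_u^2$ for $e$ at $u$.
\item[(b)] Every branch endpoint has degree at least 2 in $H$. For $u\in U$ this follows from (a). For $u\notin U$ it follows from $\sum_\alpha\xi_\alpha=0$.
\end{itemize}

\head{Lemma 5} {\it Every cluster has cost at least $g$. If $\Gamma$ has no leaves and $g\ge5$, a cluster of cost $g$ is a cycle of length $g$.}

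\pf Glue the leaves of the cluster $H$, if any, into one vertex. Put $\epsilon=1$ if this vertex has degree 1, and $\epsilon=0$ otherwise. The glued graph is connected, and its cycles have length at least $g$. Let $\beta$ be its cycle rank. The sum of (degree $-\,2$) over its vertices is $2\beta-2$, and by (b) this sum is at least $-\epsilon$. Hence $\beta\ge1$. If $U=\emptyset$, the cost is $|H|\ge g$, with equality only for a circuit of length $g$.

Now let $U\ne\emptyset$. The cost is $\lfloor\omega/2\rfloor+1$, where $\omega=2|H|-|Y|\ge|H|$. Since $d\le3(d-2)$ for $d\ge3$, properties (a) and (b) give
\be
|Y|\le\sum_{u\in U}d_u\le3\sum_{u\in U}(d_u-2)\le3(2\beta-2+\epsilon).
\label{Y}
\ee
If $\epsilon=1$, remove the pendant edge and its leaf. Then delete edges, preserving connectivity, until the cycle rank is $\beta'=\min(\beta,3)$. The result is planar, because $K_{3,3}$ and $K_5$ have cycle ranks 4 and 6. It has $\beta'+1\ge2$ faces, and the boundary of each face contains a cycle. Summing the face lengths gives
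\be
2(|H|-\epsilon)\ge(\beta'+1)\,g .
\label{faces}
\ee
There are three cases.
\begin{itemize}
\item If $\beta=1$, then \eqref{Y} forces $\epsilon=1$ and $|Y|\le3$. By \eqref{faces}, $\omega\ge2g-1$.
\item If $\beta=2$, then $\omega\ge|H|\ge3g/2+\epsilon$ and $\omega\ge3g-6-\epsilon$. Averaging these bounds with weights $2/3$ and $1/3$ gives $\omega\ge2g-2$.
\item If $\beta\ge3$, then $\omega\ge|H|\ge2g$.
\end{itemize}
In each case the cost is at least $g$.

Finally, suppose that there are no leaves and $g\ge5$. Then $\epsilon=0$, so the first case is impossible. In the second case $\omega\ge2\lceil3g/2\rceil-6\ge2g$. Hence the cost exceeds $g$ whenever $U\neq\emptyset$. \done

Fix $t\ge1$. Call a cluster \emph{expensive} if its cost is at least $t$, and \emph{cheap} otherwise. Any connected set of at most $2t$ edges in an expensive cluster lies in a pattern counted by $\mathcal N_t$. Indeed, we take the whole cluster if it has at most $2t$ edges. Otherwise we enlarge the set within the cluster to exactly $2t$ edges and use \eqref{costbounds}. Each edge carries at most two real dimensions, so
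\be
\begin{split}
&\text{the expensive clusters contribute at most $4t\mathcal N_t$ to $\dim K(z)$}\\
&\text{and contain at most $4^t\mathcal N_t$ circuits of length less than $t$.}
\end{split}
\label{expensive}
\ee

\noindent{\it Proof of Theorem 1.} Take $t=g$. By Lemma 5 all clusters are expensive, so \eqref{count}, \eqref{delta} and \eqref{expensive} give \eqref{upper}. Letting $q\to1$ gives the vanishing at irrational points and the upper bound in \eqref{law}. The lower bound follows from \eqref{res} for one shortest circuit.

For \eqref{exact}, take $t=g+1$ and uniform phases, for which $\delta\le1/k$. By Lemma 5, each cheap cluster is a resonant cycle of length $g$ and contributes one dimension. Conversely, a resonant cycle of length $g$ either is a cheap cluster or lies in an expensive one. By \eqref{expensive}, $\dim K(z)$ differs from the number of resonant $g$-cycles by at most $C_g\mathcal N_{g+1}$. Now average, using \eqref{count} and \eqref{res}. \done

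\subsection{Forks and three-arm stars}

\noindent{\it Proof of Theorem 2.} We use uniform phases. All terms of \eqref{two} are additive over the components of $\Gamma$, so three-arm stars can be treated separately.

Suppose first that no component is a three-arm star, and take $t=3$. By \eqref{costbounds}, a cheap cluster has at most three edges. At most $N_{\rm mult}$ cheap clusters contain an edge counted by $N_{\rm mult}$. Together they account for $O(N_{\rm mult})$ dimensions and $O(N_{\rm mult})$ circuits.

Consider any other cheap cluster. If it had a vertex $u\in U$, then by (a) it would consist of the three edges at $u$. By (b) their other ends would be leaves, a case we have excluded. So $U=\emptyset$, and the cluster is a path with one or two edges. By (b) its ends are leaves, so it is a single-edge component or a fork.

As in the previous proof, $\dim K(z)$ differs from the number of resonant single-edge components and forks by $O(\mathcal N_3+N_{\rm mult})$. Equations \eqref{count} and \eqref{res} give \eqref{two}.

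It remains to prove that a three-arm star has $h_\Gamma(a/k)=6/k^2+O(k^{-3})$. Write its phases as $z_j=e^{i\varphi_j}$. Modulo $\pi$, each $\varphi_j$ is uniform on the $k$ multiples of $\pi/k$. With $\psi$ the value at the center, the equations are
$$
\psi\cos\varphi_j+\xi_j\sin\varphi_j=0\quad(j=1,2,3),\qquad \xi_1+\xi_2+\xi_3=-\psi\cot\theta .
$$
If exactly $p\ge1$ of the sines vanish, then $\psi=0$ and the dimension is $p-1$. These cases contribute $3/k^2+O(k^{-3})$. If no sine vanishes, the dimension is 1 when
\be
\cot\varphi_1+\cot\varphi_2+\cot\varphi_3=\cot\theta,
\label{star}
\ee
and 0 otherwise.

Substitute $\cot\varphi_j=i(z_j^2+1)/(z_j^2-1)$, clear denominators, and apply Lemma 1. The flats of codimension 3 have total probability $O(k^{-3})$. For a solution on any other flat, there is a real vector $v\neq0$ such that $\sum_j\cot(\varphi_j+sv_j)=\cot\theta$ for all small real $s$. This identity continues analytically to $\im s>0$. As $s\to i\infty$, a term with $v_j\ne0$ tends to $-i\,{\rm sgn}\,v_j$. The imaginary parts show that exactly one $v_j$ is zero, say $v_1$. The real parts then give $\cot\varphi_1=\cot\theta$. By \eqref{star},
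$$
\varphi_1\equiv\theta,\qquad\varphi_2\equiv-\varphi_3\not\equiv0\pmod\pi .
$$
Conversely, all these $k-1$ triples solve \eqref{star}. The three families obtained by permuting the arms overlap in $O(1)$ points. They contribute a further $3/k^2+O(k^{-3})$. \done

\subsection{Subdivided random graphs}

\noindent{\it Proof of the Corollary.} Isolated vertices do not contribute, since $k\ge3$. Discard them and the components that are cycles, and suppress all vertices of degree 2. This leaves a skeleton $\Gamma$, possibly empty. Given the random graph, the numbers $n_e$ are independent, and each is a variable of law \eqref{geom} plus an independent nonnegative integer. So \eqref{couple} applies, with mean error $O_c(k(1-q)N)$.

The graph $G(N,c/N)$ converges locally to the Poisson Galton--Watson tree, and all its degree moments are bounded. In particular $\langle S_6\rangle=O_c(N)$. A cycle with at most two branch vertices is either short or contains a long path of vertices of degree 2. Short cycles have vanishing density, and the density of such paths decays geometrically in their length. Hence $\langle N_{\rm mult}\rangle=o(N)$. For the same reason the discarded cycles, each with multiplicity at most 2, contribute $o(N)$.

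In the limiting tree, call a branch at the root \emph{bare} if it is a finite path without side branches. Its probability $\sigma$ satisfies $\sigma=e^{-c}+ce^{-c}\sigma$. The number of bare branches at the root is therefore Poisson with mean $c\sigma=s$. Count chains from their two ends, and count forks and stars from their centers. Since the center of a fork needs a third neighbor,
$$
\frac{\langle N_{\rm lin}\rangle}{N}\to\frac{se^{-c}}2,\qquad
\frac{\langle N_{\rm fork}\rangle}{N}\to\frac{s^2(1-e^{-c})}2,\qquad
\frac{\langle N_{\rm star}\rangle}{N}\to\frac{s^3e^{-c}}6 .
$$
Averaging \eqref{two} gives \eqref{ER}. \done

\section{Broadened peaks and the Dedekind $\eta$-function}

The function $\eta(z)=e^{\pi iz/12}\prod_{j\ge1}(1-e^{2\pi ijz})$ satisfies
\be
-\ln|\eta(x+iy)|=\frac{\pi y}{12}+\sum_{j\ge1}\Big(\sum_{d|j}\frac1d\Big)e^{-2\pi jy}\cos2\pi jx .
\label{eta}
\ee
At $x=a/k$ this behaves as $\pi/(12k^2y)$ when $y\to0$ \cite{AKN,NP}. The square root in \cite{AKN} converts $k^{-2}$ into the height $k^{-1}$ of a chain. By Theorem 1, the corresponding power for a general skeleton is $g/2$.

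For branched trees no root is needed, and the relation extends to irrational points. Broaden each limiting peak with the periodic Lorentzian
$$
P_y(x)=\frac1\pi\sum_{j\in\mathbb Z}\frac{y}{(x-j)^2+y^2}=1+2\sum_{j\ge1}e^{-2\pi jy}\cos2\pi jx .
$$
The total weight of the peaks diverges, so we subtract the mean of each one. Summing in order of increasing $k$, we define
\be
R_\Gamma(x,y)=\sum_{k\ge2}\ \sum_{\substack{0<a<k\\ \gcd(a,k)=1}}h_\Gamma(a/k)\,\big[P_y(x-a/k)-1\big].
\ee

\head{Theorem 3} {\it Let $\Gamma$ be a tree with a branch vertex. Suppose that $|x-a/k|\ge\gamma k^{-\tau}$ for all fractions $a/k$, with some $\gamma>0$ and $\tau<3$. Then, as $y\to0^+$,
\be
R_\Gamma(x,y)=-\frac{12\chi}{\pi^2}\ln|\eta(x+iy)|+C_\Gamma+o(1),
\label{broad}
\ee
where $C_\Gamma$ does not depend on $x$. If instead $\Gamma$ is a single edge, then $R_\Gamma(x,y)=1-P_y(x)$ for all $x$ and all $y>0$.}

The condition on $x$ holds almost everywhere, and at every quadratic irrational.

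\pf The sum of $P_y(x-a/k)-1$ over the reduced residues $a$ modulo $k$ equals $2\sum_{j\ge1}c_k(j)e^{-2\pi jy}\cos2\pi jx$. Here $c_k(j)=\sum_{d|\gcd(k,j)}d\,\mu(k/d)$ is the Ramanujan sum and $\mu$ is the M\"obius function. For $p=1,2$,
$$
\sum_{k\le D}\frac{c_k(j)}{k^p}=\sum_{d|j}d^{1-p}\sum_{m\le D/d}\frac{\mu(m)}{m^p}.
$$
The inner sum tends to $6/\pi^2$ for $p=2$. For $p=1$ it tends to 0, by the prime number theorem. In both cases the whole expression is $O(j)$ uniformly in $D$, so we may let $D\to\infty$ under the sum over $j$.

For a single edge, $h_\Gamma(a/k)=1/k$, and the sum over all $k\ge1$ vanishes. Removing the term $k=1$ leaves $1-P_y(x)$.

For a branched tree, write $h_\Gamma(a/k)=\chi/k^2+\Delta(a/k)$, where $\Delta=O_\Gamma(k^{-3})$ by Theorem 2. By \eqref{eta}, the first part contributes
$$
\chi\Big[-\frac{12}{\pi^2}\ln|\eta(x+iy)|-\frac y\pi+1-P_y(x)\Big].
$$
This step is the Fourier form of the Kronecker limit formula used in \cite{NP}. We have $P_y(x)\to0$, and the series $\sum\Delta(a/k)$ converges absolutely. It remains to show that $\sum\Delta(a/k)P_y(x-a/k)\to0$.

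The kernel $P_y$ is even, decreases on $[0,1/2]$, and has integral 1 over a period. Hence $P_y(u)\le1/(2|u|)$ for $|u|\le1/2$. The fractions with $D\le k<2D$ are at least $(2D)^{-2}$ apart on the circle. The nearest one on each side of $x$ contributes $O(D^\tau)$ to $\sum P_y(x-a/k)$. The others contribute at most $4D^2$, by comparison with the integral. So this block of the series is $O(D^{\tau-3}+D^{-1})$, uniformly in $y$. These bounds are summable over $D=2,4,8,\dots$, and each block tends to 0 with $y$. Dominated convergence gives \eqref{broad}, with $C_\Gamma=\chi-\sum\Delta(a/k)$. \done

\section{Discussion}

\subsection{What survives branching}

Inside the band $(-2,2)$, the positions of the peaks found in \cite{AKN} are universal for molecules with long independent strands. Every skeleton has a limiting peak at each Farey point, and nowhere else. The heights depend on the topology, and they determine the girth through $g=-\lim_{k\to\infty}\ln h_\Gamma(1/k)/\ln k$. Along the principal series $\lambda=2\cos(\pi/k)$, the envelope $\sqrt{2-\lambda}$ of the chain ensemble becomes $(2-\lambda)^{g/2}$, up to constant factors.

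Independence of the strands is essential. If all arms of a star have the same length, as in \cite{KMNV}, they resonate together with probability $1/k$. Independent lengths reduce the peak to order $1/k^2$.

Equation \eqref{ER} measures the accuracy of keeping only the linear clusters of a subdivided random graph. They give the leading term in $1/k$ at every mean degree, even above the percolation threshold. The relative error is of order exactly $1/k$ for large $k$.

\subsection{Range of validity}

The upper bound \eqref{upper} holds for all $q$. The matching lower bound and the expansions in $1/k$ take $q\to1$ at fixed $k$, so they do not describe the unsubdivided Erd\H{o}s--R\'enyi graph. Likewise, $R_\Gamma$ is built from the limiting peaks and is not the full density of states.

The exponent is determined for every skeleton, but we have computed the amplitude only in the cases covered by \eqref{exact} and \eqref{two}. The three-arm star shows that the amplitude is not always given by the shortest circuits alone. Finally, the constants taken from \cite{ESS} are very large, so our bounds do not indicate at which denominators the asymptotic laws become numerically accurate.

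\end{document}
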